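\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bv}{\mathbf v}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmax}[1]{\operatorname{max}_{#1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tv}{tv}

\begin{document}

\title[Real inverse images of the cube]{Real inverse images of the cube and least multivariate Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We call a subset of $\RR^d$ \emph{cubically-determined} if it is the full complex inverse image of $[-1,1]^d$ under a real regular polynomial map. If the map has degree $n$, the least Chebyshev problem on such a set is solved, in every real direction and every degree divisible by $n$, by composing a univariate Chebyshev polynomial with one component of the map. Our main result is that these sets are dense in every dimension: for each compact $\Omega\subset\RR^d$ and $\eps>0$, every real neighborhood of $\Omega$ contains a cubically-determined set $E$ with $\|P\|_\Omega\le e^{\eps\deg P}\|P\|_E$ for all polynomials $P$. This is a several-variable form of the theorem of Robinson, Bogatyrev, Peherstorfer and Totik on polynomial inverse images of an interval. When the extremal function of $\Omega$ is continuous, it follows that the equilibrium measure of $\Omega$ is the limit distribution of complete intersections all of whose points are real, and that the extremal function is a uniform limit of Green functions of real Julia sets.
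\end{abstract}

\maketitle

\section{Introduction}

The Chebyshev polynomial $T_k(x)=\cos(k\arccos x)$ solves extremal problems on many sets other than $[-1,1]$. If $R$ is a real polynomial of degree $n$ whose complex inverse image $E=R^{-1}([-1,1])$ is real, then a multiple of $T_k\circ R$ is the monic polynomial of degree $kn$ with least uniform norm on $E$. Such sets $E$ approximate every compact subset of the line, together with its capacity. This density theorem goes back to Robinson \cite{Rob}, and was proved again by Bogatyrev \cite{Bog}, Peherstorfer \cite{Peh} and Totik \cite{Tot}. It is the basis of Totik's inverse image method, which carries results from an interval to general sets.

In several variables, exact solutions are rare; see \cite{DFJ2} for an account. Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu \cite{DFJ} proposed to call a polynomial monic when its leading coefficients sum to one. This is the case $\bv=(1,\dots,1)$ of the following problem.

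\begin{defn}\label{def:least}
Let $\Pi_n^d$ be the space of real polynomials of degree at most $n$ in $d$ variables, and let $\widehat P$ be the homogeneous part of degree $n$ of $P\in\Pi^d_n$. For a nonempty compact set $\Omega\subset\RR^d$ and $\bv\in\RR^d\setminus\{0\}$, put
\[
L_n(\Omega,\bv)\coloneqq\min\{\|P\|_\Omega: P\in\Pi_n^d,\ \widehat P(\bv)=1\},\qquad
\capa(\Omega,\bv)\coloneqq\lim_{n\to\infty}L_n(\Omega,\bv)^{1/n},
\]
where $\|P\|_\Omega=\max_\Omega|P|$. A minimizer is a \emph{least Chebyshev polynomial} in the direction $\bv$.
\end{defn}

The limit exists and equals the infimum, since $L_n$ is submultiplicative. In \cite{DFJ} the problem is solved on \emph{diagonally-determined} sets, which contain a segment parallel to $\bv$ and project linearly onto it. There the solution is a rescaled $T_n$ of a linear function, and its optimality is certified by a signature on $n+1$ points of the segment. It is natural to ask how much of this survives on an arbitrary set, if the linear function may be replaced by a polynomial and the segment by an algebraic curve. In one variable the density theorem gives the answer.

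The closest results in higher dimension concern complex neighborhoods and Hilbert's lemniscate theorem. Bishop \cite{Bis} approximated polynomially convex sets in $\CC^d$ by selected components of inverse images of a polydisc. Nivoche \cite{Niv} showed that these components can be made to contain almost all zeros of the map. Bloom, Levenberg and Lyubarskii \cite{BLL} obtained full inverse images for circled sets in $\CC^2$. Statements of this type give no information on reality. The real problem asks for systems of $d$ equations of degree $n$ whose $n^d$ solutions are all real, all lie near a given set, and reproduce the potential theory of that set.

\subsection*{Contribution}
We prove the density theorem in $\RR^d$ for all $d\ge2$ and all compact sets (Theorem~\ref{thm:main}). The interval is replaced by the cube, and we call the resulting sets \emph{cubically-determined}. On them, the problem of Definition~\ref{def:least} has a closed-form solution in every direction, in all degrees divisible by that of the map. Its signature lies on an algebraic curve and has size linear in the degree. Thus every compact set is a limit of sets on which the least Chebyshev problem is one-dimensional, and all the constants $\capa(\cdot,\bv)$ converge. To our knowledge the density theorem is new already for the disk.

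\subsection*{Organization of this paper}
Section~\ref{sec:sets} introduces cubically-determined sets and states the main theorem. Section~\ref{sec:least} gives their least Chebyshev polynomials and signatures, and the consequences for general sets. The next three sections prove the main theorem. In Section~\ref{sec:curves} we attach a real complete intersection curve to any sufficiently flat K\"ahler metric. In Section~\ref{sec:weight} we design a metric for which real arcs on this curve carry the potential theory of $\Omega$. The curve supplies $d-1$ polynomials, and Section~\ref{sec:last} constructs the last one. Section~\ref{sec:conclusion} discusses what remains open.

\section{Cubically-determined sets}\label{sec:sets}

Write $Q=[-1,1]^d$. A map $R=(R_1,\dots,R_d):\CC^d\to\CC^d$ with $R_j\in\Pi^d_n$, $n\ge1$, is \emph{regular of degree $n$} if $\widehat R_1,\dots,\widehat R_d$ have no common zero in $\CC^d\setminus\{0\}$. Every point then has $n^d$ preimages, counted with multiplicity.

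\begin{defn}
A set $E\subset\RR^d$ is \emph{cubically-determined}, with map $R$ and degree $n$, if $R$ is real and regular of degree $n$ and
\[
E=\{z\in\CC^d: R(z)\in Q\}.
\]
\end{defn}

The essential requirement is that this complex inverse image contain only real points.

\begin{exam}
Parallelepipeds are cubically-determined, and so are products of real inverse images of $[-1,1]$. The map $R=(x_1^2+2x_2^2-6,\,2x_1^2+x_2^2-6)$ gives four curvilinear quadrilaterals, since $R\in Q$ forces $x_1^2$ and $x_2^2$ to be real and at least $1$.
\end{exam}

We recall some facts from \cite[Chapter 5]{Kli}. The extremal function of a compact set $K\subset\CC^d$ is
\[
V_K(z)=\sup\Big\{\frac{\log|P(z)|}{\deg P}:\ \deg P\ge1,\ \|P\|_K\le1\Big\}.
\]
It is also the supremum of the plurisubharmonic (psh) functions $u\le\log^+|z|+O(1)$ with $u\le0$ on $K$. If $V_K$ is continuous, $K$ is called \emph{regular}, and its equilibrium measure $\mu_K$ is the Monge--Amp\`ere measure of $V_K$, normalized to mass one. For a regular map of degree $n$ one has $V_{R^{-1}(K)}=\frac1nV_K\circ R$. Let $g(t)=\log|t+\sqrt{t^2-1}|\ge0$ be the Green function of $[-1,1]$. A cubically-determined set therefore satisfies
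\begin{equation}\label{eq:VE}
V_E=\frac1n\max_j g(R_j),\qquad \mu_E=n^{-d}R^*\mu_Q,
\end{equation}
where $\mu_Q$ is the product of arcsine measures.

\begin{thm}\label{thm:main}
Let $d\ge2$, let $\Omega\subset\RR^d$ be nonempty and compact, let $U\supset\Omega$ be open in $\RR^d$, and let $\eps>0$. There is a cubically-determined set $E\subset U$ with $V_E\le\eps$ on $\Omega$; that is,
\begin{equation}\label{eq:main}
\|P\|_\Omega\le e^{\eps\deg P}\,\|P\|_E\qquad\text{for every polynomial }P.
\end{equation}
\end{thm}

The proof occupies Sections~\ref{sec:curves}--\ref{sec:last}.

\section{Least Chebyshev polynomials and signatures}\label{sec:least}

Following \cite{RS,DFJ}, an \emph{optimal signature} in degree $n$ is given by points $\omega_i\in\Omega$ and reals $\tau_i$ with $\sum|\tau_i|=1$ and $\sum\tau_iP(\omega_i)=L_n(\Omega,\bv)\widehat P(\bv)$ for all $P\in\Pi^d_n$.

\begin{thm}\label{thm:exact}
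Let $E$ be cubically-determined with map $R$ and degree $n$, and let $\bv\in\RR^d\setminus\{0\}$. Choose $j$ for which $a=\widehat R_j(\bv)$ has the largest modulus. Then, for all $k\ge1$,
\[
L_{kn}(E,\bv)=2\,|2a|^{-k},
\]
and $P^*=2(2a)^{-k}\,T_k(R_j)$ is a least Chebyshev polynomial. There is an optimal signature with at most $(k+1)n^d$ points, all on the curve $R^{-1}(\CC\widehat R(\bv))$.
\end{thm}

\begin{proof}
Clearly $\widehat{P^*}(\bv)=1$ and $\|P^*\|_E=2|2a|^{-k}$. Put $\mathbf e=\widehat R(\bv)/a\in Q$ and $E_0=R^{-1}([-1,1]\mathbf e)\subset E$. Let $P\in\Pi^d_{kn}$ satisfy $\|P\|_{E_0}\le1$. The function
\[
t\mapsto\max\{\log|P(z)|:R(z)=t\mathbf e\}
\]
is subharmonic on $\CC$, nonpositive on $[-1,1]$, and at most $k\log^+|t|+O(1)$. Hence it is at most $kg(t)$.

As $s\to\infty$, the maps $s^{-n}R(s\,\cdot)$ converge to the finite map $\widehat R$. So there are points $z=s(\bv+o(1))$ with $R(z)=s^na\mathbf e$, and we obtain $|\widehat P(\bv)|\le|2a|^k$. Applying this to $T_i(P)$ and letting $i\to\infty$ gives $2|\widehat P(\bv)|\le|2a|^k$, the analogue of Schiefermayr's bound \cite{Schi}. Thus $P^*$ is optimal on both $E_0$ and $E$.

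By the Hahn--Banach theorem, $P\mapsto L_{kn}(E,\bv)\widehat P(\bv)$ is represented by a signed measure of norm one on $E_0$. Testing it on $P^*$ shows that it is carried by the $k+1$ fibers $R^{-1}(\cos(i\pi/k)\mathbf e)$, $0\le i\le k$.
\end{proof}

\begin{cor}\label{cor:dense}
For every nonempty compact $\Omega\subset\RR^d$, $d\ge2$, there are cubically-determined sets $E_i$ such that
\begin{enumerate}[\rm(i)]
\item $E_i\to\Omega$ in the Hausdorff metric, and $\capa(E_i,\bv)\to\capa(\Omega,\bv)$ for all $\bv\ne0$.
\end{enumerate}
If $\Omega$ is regular, then in addition:
\begin{enumerate}[\rm(i)]\setcounter{enumi}{1}
\item $V_{E_i}\to V_\Omega$ uniformly on $\CC^d$, and $\mu_{E_i}\to\mu_\Omega$ weakly;
\item there are real regular maps whose complex zeros all lie in $E_i$ and whose normalized zero counting measures tend to $\mu_\Omega$;
\item $V_\Omega$ is a uniform limit of dynamical Green functions of real regular maps whose filled Julia sets lie in $\RR^d$.
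\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=1/i$ and the $1/i$-neighborhood of $\Omega$.

(i) For $x\in\Omega$ and a large fixed $D$, inequality \eqref{eq:main} for $P(y)=D-|y-x|^2$ gives $\dist(x,E_i)^2\le D(1-e^{-2/i})$. It also gives $\capa(E_i,\bv)\ge e^{-1/i}\capa(\Omega,\bv)$. Conversely, testing with a least polynomial of $\Omega$ gives $\limsup_i\capa(E_i,\bv)\le L_n(\Omega,\bv)^{1/n}$ for every $n$.

(ii) We have $V_\Omega-\max_{E_i}V_\Omega\le V_{E_i}\le V_\Omega+1/i$, and the Monge--Amp\`ere operator is continuous under uniform limits.

(iii) Let $R$ be the map of $E=E_i$, and let $R^{(k)}=(T_k(R_1),\dots,T_k(R_d))$. Its zeros are the preimages under $R$ of the Chebyshev grid. By \eqref{eq:VE} they equidistribute to $\mu_E$ as $k\to\infty$. Now take a diagonal sequence.

(iv) After a dilation we may assume $E\subset Q$, so that $0\le V_E-V_Q\le C$. Since $V_Q\circ R^{(k)}=knV_E$, telescoping shows that the Green function $\lim_l(kn)^{-l}V_Q\circ(R^{(k)})^{\circ l}$ lies between $V_E$ and $V_E+C/(kn-1)$. Its zero set, the filled Julia set, lies in $E$.
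\end{proof}

On the line one can also require $\Omega\subset E$; see \cite{Tot}. In several variables one cannot, which is why Theorem~\ref{thm:main} is stated with \eqref{eq:main}.

\begin{exam}\label{ex:disk}
Let $\Omega$ be the unit disk, and suppose that cubically-determined sets $E_i\supset\Omega$ tend to $\Omega$. As in {\rm(ii)}, $\mu_{E_i}$ tends to $\mu_\Omega$, which has density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ \cite{BT}. Bernstein's inequality on chords gives $|\nabla\arccos R_j|\le n(1-|x|^2)^{-1/2}$. By \eqref{eq:VE}, the density of $\mu_{E_i}$ on the disk is then at most $\pi^{-2}(1-|x|^2)^{-1}$. Near the origin this is a contradiction, because $\pi^{-2}<(2\pi)^{-1}$.
\end{exam}

\section{Real curves with uniform geometry}\label{sec:curves}

\subsection{Weights}
Let $X=\mathbb{CP}^d\supset\CC^d$, and let $\cL u(\xi)=\sum u_{j\bar k}\xi_j\bar\xi_k$ denote the Levi form. A \emph{weight} is a function $\Phi$ for which $\Phi-\frac12\log(1+|z|^2)$ extends continuously across the hyperplane at infinity. We also use weights defined on only part of $X$. A weight is \emph{K\"ahler} if this extension is smooth and $\cL\Phi$ is positive definite, also at infinity. All our weights are invariant under complex conjugation. A holomorphic object is \emph{real} if it commutes with conjugation. A polynomial $P$ of degree at most $m$ is a section of $\mathcal O(m)$, with pointwise norm $|P|_\Phi=|P|e^{-m\Phi}$.

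Fix a smooth convex function $\beta$ with $\beta(t)=0$ for $t\le-1$ and $\beta(t)=t$ for $t\ge1$. The regularized maximum $\rmax\delta(s,t)=t+\delta\beta((s-t)/\delta)$ equals $\max(s,t)$ when $|s-t|\ge\delta$. It preserves smoothness and common lower bounds on Levi forms.

\begin{defn}\label{def:flat}
Let $\Phi$ be a K\"ahler weight on $X$ and $m\in\mathbb N$. The pair $(\Phi,m)$ is \emph{$r$-flat} if each $p\in X$ is the center of a holomorphic chart onto $\{|z|<r\}$, over which $\mathcal O(m)$ has a holomorphic frame of norm $e^{-|z|^2-\vartheta(z)}$ with $\|\vartheta\|_{C^4}\le1/r$. For real $p$, the chart and the frame must be real.
\end{defn}

Distances and derivatives refer to the metric $m\cL\Phi$, which is almost Euclidean in these charts. For $F=(F_1,\dots,F_{d-1})$ of degree $m$, we measure transversality by
\[
\tv F=|F|_\Phi+s_{\min}(\nabla F),
\]
where $\nabla$ is the Chern connection and $s_{\min}$ is the least of the $d-1$ singular values.

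\subsection{The model case}
We first adapt Bott's proof of the Lefschetz theorem \cite{Bott} to $\CC^d$ with the norm $|F|_*=|F|e^{-|z|^2}$.

\begin{lem}\label{lem:fock}
Let $F:\CC^d\to\CC^{d-1}$ be entire, with $|F|_*\le A$ and $|F|_*+s_{\min}(\nabla F)\ge1/A$ everywhere. Then the smooth curve $\Gamma=F^{-1}(0)$ is connected, and it meets every ball of radius $D_0=D_0(A,d)$.
\end{lem}

\begin{proof}
The hypotheses are invariant under the translations $F(z)\mapsto F(z+a)e^{-2z\cdot\bar a-|a|^2}$. By the implicit function theorem there is therefore $c=c(A,d)\in(0,1/(4A))$ such that $W=\{|F|_*<c\}$ lies in a tubular neighborhood of $\Gamma$ of radius less than $1$, which retracts onto $\Gamma$. Fix $z_0$ and put
\[
H=|F|_*\exp\sqrt{1+|z-z_0|^2}.
\]
Off $\Gamma$, the Levi form of $\log|F|$ vanishes on $\{\xi:DF\,\xi\in\CC F\}$, a complex subspace of dimension at least $2$. On this subspace $\cL\log H(\xi)\le-\frac12|\xi|^2$. Every real hyperplane contains a complex line of the subspace. Hence the real Hessian of $\log H$ has at least two negative eigenvalues at every point off $\Gamma$.

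If $\Gamma$ misses $B(z_0,D)$, then $H\ge ce^{D-1}$ on the sphere of radius $D-1$, while $H(z_0)\le eA$. Since $\log H$ has no local minimum, $D$ is bounded in terms of $A$ and $d$.

On $W\setminus\Gamma$ we have $|\nabla H|\ge1/(2A)$, and $\{H\le t\}\setminus W$ is compact for each $t$. After a $C^2$-small perturbation of $\log H$ on a compact set, Morse theory thus applies between the levels $c/2$ and any regular value $t$. All indices are at least $2$, so no two components merge. Any two points of $\Gamma$ are joined in $\{H\le t\}$ for large $t$. They are therefore joined in $\{H\le c/2\}\subset W$, and hence in $\Gamma$.
\end{proof}

\subsection{Uniformly transverse curves}
Parts (a) and (b) below are a form of Donaldson's transversality theorem \cite{Don}; see \cite{Aur} for higher codimension and \cite{Gay} for real hypersurfaces. Our weight will depend on $m$ and we need universal constants, so we give a proof. Rescaled limits of such varieties were studied by Mohsen \cite{Moh}.

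\begin{prop}\label{prop:curve}
There are $r_0,A,M\ge1$, depending only on $d$, such that every $r_0$-flat pair admits a real $F=(F_1,\dots,F_{d-1})$ of degree $m$, with zero set $\cC\subset X$, having the following properties.
\begin{enumerate}[\rm(a)]
\item $|F|_\Phi\le A$ and $\tv F\ge1/A$ on $X$.
\item Every real point of $X$ is within distance $A$ of a real point of $\cC$.
\item Any $p,q\in\cC$ are joined in $\cC$ by a path of length at most $A(1+\dist(p,q))$.
\item In any chart of Definition~\ref{def:flat} centered at $p\in\cC$, there is a holomorphic disc $\varphi:\overline{\mathbb D}\to\cC\cap\{|z|<1\}$ with $\varphi(0)=p$, such that $|\lambda\circ\varphi|^2$ has mean at least $2/M$ on $\partial\mathbb D$ for every linear form $\lambda$ of norm one.
\end{enumerate}
\end{prop}

\begin{proof}
Consider an $r$-flat pair. All constants in this proof depend only on $d$, and $r$ is large compared with them.

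\emph{Peak sections.} A partition of unity gives smooth functions $\varrho_p=\dist(p,\cdot)+O(1)$ with bounded Levi forms. The Ricci curvature is $O(1/r)$. So H\"ormander's $L^2$ estimate holds for the norm $|\cdot|_\Phi e^{\kappa\varrho_p}$, with a small $\kappa>0$. For $\alpha\in\{0,1,2,3\}^d$, cut off $z^\alpha$ near $|z|=r/2$ in the chart at $p$, and solve the resulting $\bar\partial$-equation. The right side has weighted norm $o(1)$ as $r\to\infty$. We obtain sections $\sigma_{p,\alpha}$, real if $p$ is real, with
\[
|\sigma_{p,\alpha}|_\Phi\le Ce^{-\kappa\dist(p,\cdot)},\qquad
\sigma_{p,\alpha}=z^\alpha+o(1)\ \text{ on each fixed ball of the chart}.
\]
A ball of radius $t$ is covered by $C^{1+t/r}$ charts, and by one if $t\le r/2$. It therefore contains at most $C(1+t)^{2d}e^{Ct/r}$ points of a $1$-separated set. Thus sums of peak sections over such a set, with bounded coefficients, are uniformly bounded.

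\emph{A random section.} Extend a maximal $1$-separated subset of the real locus to a maximal $1$-separated set $\mathcal N\subset X$. Let $\mathcal N_0$ be a maximal $B$-separated subset of the real locus. Put
\[
F=B\sum_{q\in\mathcal N_0}(\sigma_{q,e_1},\dots,\sigma_{q,e_{d-1}})+\operatorname{Re}\sum_{p\in\mathcal N}\sum_\alpha\xi_{p,\alpha}\sigma_{p,\alpha}.
\]
Here $\operatorname{Re}$ acts on the coefficients of a polynomial, and the $\xi_{p,\alpha}$ are independent and uniform in the unit ball of $\CC^{d-1}$. Fix $B$ large. Then $|F/B-(z_1,\dots,z_{d-1})|<\frac12$ on the unit ball of the chart at each $q\in\mathcal N_0$. Brouwer's theorem gives a real zero there. So (b) and the upper bound in (a) always hold, and $\tv F$ is uniformly Lipschitz.

\emph{Small values are unlikely.} We claim that, for some $a>0$ and all $p\in\mathcal N$,
\begin{equation}\label{eq:small}
\Pr\Big(\min_{B(p,1)}\tv F\le t\Big)\le Ct^a\qquad(0<t<1).
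\end{equation}
Among bounded $1$-jets, those with $\tv\le Ct$ have volume $O(t^{2d+2})$. Among bounded real $1$-jets they have volume $O(t^{d+1})$. This is because the singular $(d-1)\times d$ matrices have codimension two over either field.

Suppose first that $\dist(p,\bar p)$ exceeds a large constant. The conjugate peaks are then negligible on $B(p,1)$. The variables $\xi_{p,\alpha}$ with $|\alpha|\le1$ give the jet of $F$ at each point of this ball a bounded density. A union bound over a $t$-net yields $Ct^2$.

Otherwise the midpoint of the unique shortest geodesic from $p$ to $\bar p$ is real. Then $B(p,1)$ lies in a fixed ball of the chart at a real $q\in\mathcal N$, and we use the variables $\operatorname{Re}\xi_{q,\alpha}$. Let $t\le s<1$. At real points the real jet has bounded density. Using an $s$-net of real points, we see that the points $x$ with $\max_j|\operatorname{Im}x_j|<s$ contribute at most $Cs$ to \eqref{eq:small}.

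Now let $|\operatorname{Im}x_j|\ge s$. Any jet of norm one at $x$ is the jet of a real cubic $\operatorname{Re}\big((z_j-\bar x_j)^2\lambda(z)\big)$, where $\lambda$ is affine with coefficients $O(s^{-3})$. Consider tensor product Hermite interpolation at the nodes $x_i,x_i,\bar x_i,\bar x_i$ in the $i$th variable. It is a real operator, bounded uniformly in $x$, and it preserves $1$-jets at $x$. The interpolants of the $\sigma_{q,\alpha}$ are close to $z^\alpha$, so the cubic is a real combination of them with coefficients $O(s^{-3})$. Hence the jet of $F$ at $x$ has density at most $Cs^{-C}$, and these points contribute at most $Cs^{-C}t^2$. Taking $s=t^{1/C}$, with $C\ge1$, proves \eqref{eq:small}.

\emph{Proof of {\rm(a)}.} Let $F^p$ be $F$ with the random terms centered outside $B(p,D)$ deleted. On $B(p,1)$ we have $|\tv F-\tv F^p|\le t\coloneqq Ce^{-\kappa D/2}$. By \eqref{eq:small}, the event $\min_{B(p,1)}\tv F^p\le2t$ has probability at most $Ct^a$. It shares variables with at most $CD^{2d}$ other such events. The Lov\'asz local lemma \cite{EL} says that all the events can be avoided if the product of these two bounds is at most $\frac14$. This holds for large $D$, and then $\tv F\ge t$ on $X$.

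\emph{Proof of {\rm(c)} and {\rm(d)}.} Take any sequence of these sections and charts with $r\to\infty$. A subsequence converges locally uniformly to a map as in Lemma~\ref{lem:fock}, and by transversality the curves converge smoothly on compact sets. Arguing by contradiction, we find that for large $r$ the curve $\cC$ is $(D_0+1)$-dense in $X$, and that points of $\cC$ at distance at most $2D_0+3$ are joined in $\cC$ by a path of bounded length. Chaining along a geodesic gives (c).

For (d), let $\varphi$ parametrize $\cC$ as a graph over a disc of fixed small radius in its tangent line. If (d) failed with $r,M\to\infty$, a limit curve $\Gamma$ would have an open piece in a hyperplane. Being smooth and connected, $\Gamma$ would lie in that hyperplane. But $\Gamma$ meets every ball of radius $D_0$.
\end{proof}

Thus $\cC$ is a smooth connected curve of degree $m^{d-1}$, with uniformly bounded geometry and area $O(m^d)$. At a real point $p\in\cC$, a real linear function $t$ of the chart coordinates, of fixed large norm, maps a neighborhood of $p$ in $\cC$ of diameter less than $\frac14$ biholomorphically onto $\{|t|<4\}$, with bounded distortion. We call this neighborhood a \emph{standard disc}, and $\{t\in[-1,1]\}$ its \emph{arc}.

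\section{A curve adapted to the set}\label{sec:weight}

Let $I\subset\cC\cap\CC^d$ be a finite union of disjoint arcs. Its \emph{Green function} is the continuous function $u$ on $\cC\cap\CC^d$ that vanishes on $I$, is harmonic elsewhere, and has $u-\Phi$ bounded. It is nonnegative and subharmonic. This section proves the following statement.

\begin{prop}\label{prop:adapted}
Let $\Omega\subset U$ be as in Theorem~\ref{thm:main}, and let $0<\eps<\frac1{10}$. There is a sequence of $r_0$-flat pairs $(\Phi,m)$ with $m\to\infty$, and for each a curve $\cC$ as in Proposition~\ref{prop:curve} with a nonempty family of standard discs, such that:
\begin{enumerate}[\rm(i)]
\item $\Phi\le4\eps$ on $\Omega$, the functions $\Phi-\frac12\log(1+|z|^2)$ are uniformly bounded, and $m\cL\Phi$ agrees with the Fubini--Study metric up to a factor $m^{O(1)}$;
\item the centers of the discs are $1$-separated, and the unit ball about each center lies in $\CC^d$, has its real points in $U$, and satisfies $|\Phi|\le2\eps$;
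\item the Green function $u$ of the union $I$ of the arcs satisfies $|u-\Phi|\le5\eps$ on $\cC$.
\end{enumerate}
\end{prop}

We shall bound $u$ by a maximum principle based on property (d). With $M$ as in (d), call a smooth weight $w$ a \emph{barrier} for $\Phi$ if at each point there are $\lambda>0$ and $\xi\ne0$ such that
\begin{equation}\label{eq:barrier}
\cL w\le\lambda\cL\Phi,\qquad \cL w(\xi)\le-M\lambda\,\cL\Phi(\xi).
\end{equation}
A Monge--Amp\`ere equation will provide a barrier outside a union of small complex balls. Inside the balls, a self-similar barrier will lead down to a real Cantor set.

\subsection{A self-similar barrier}
Let $\mathbb B=\{\zeta\in\CC^d:|\zeta|\le1\}$.

\begin{lem}\label{lem:model}
There are a real quadratic map $f$ of $\CC^d$, a continuous function $G\ge0$ with $G\circ f=2G$, and numbers $\tau_0>0$ and $\Lambda>2$, with the following properties.
\begin{enumerate}[\rm(1)]
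\item The set $J=\{G=0\}$ is real and contains $0$, and $\{G\le2\tau_0\}\subset\{|\zeta|<\frac14\}$.
\item The set $\{G\le2\tau_0\}$ contains no critical value of $f$, and every component of $\{G<2\tau_0\}$ meets $J$.
\item There are smooth positive functions $\phi_J,w_J$ on $\mathbb B\setminus J$ such that $\phi_J$ is strictly psh, $w_J$ is a barrier for $\phi_J$, and
\[
\phi_J\circ f=\Lambda\phi_J,\qquad w_J\circ f=\sqrt2\,w_J\qquad\text{on }\{0<G<\tau_0\}.
\]
\end{enumerate}
The function $G$ is smooth off $J$, and $G,\phi_J,w_J$ are invariant under conjugation.
\end{lem}

\begin{proof}
Let $f_0(t)=5t(1-t/a)$ with $a=1/(5\sqrt d)$. Then $f_0^{-1}([0,a])\subset[0,a]$. So the filled Julia set $J_0$ lies in $[0,a]$; it contains $0$ and omits the critical value $5a/4$. Its Green function $g_0$ is continuous, is positive and harmonic off $J_0$, and satisfies $g_0\circ f_0=2g_0$.

Let $\Theta$ be the gauge of the convex set $\{s\in[0,\infty)^d:\sum\beta(s_j-2)\le1\}$. It is convex, homogeneous of degree one, nondecreasing in each variable and smooth off $0$. It does not depend on $s_j$ where $s_j<\Theta(s)$. Put
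\[
f=f_0\times\dots\times f_0,\qquad G(\zeta)=\Theta(g_0(\zeta_1),\dots,g_0(\zeta_d)).
\]
Then $J=J_0^d$. Properties (1) and (2) hold for all $\tau_0\le\tau_1$, with $\tau_1$ small; the last assertion of (2) follows from the minimum principle for $g_0$ in each coordinate.

Off $J$, the function $G$ is smooth and psh, and $\cL G$ has a null vector. Indeed, if $g_0(\zeta_j)=0$ or $\partial g_0(\zeta_j)=0$, take the $j$th coordinate vector. Otherwise take $\xi_j=g_0(\zeta_j)/\partial g_0(\zeta_j)$ and use Euler's identity.

Let $\chi\ge0$ be smooth, compactly supported in $(0,\infty)$, and positive on $[\tau_1/2,\max_{\mathbb B}G]$. Choose $\tau_0\le\tau_1$ with $\chi=0$ on $[0,\tau_0]$. With $f^i$ the $i$th iterate, set
\[
B=\sum_{i\ge0}\chi(2^iG)\,|f^i|^2 .
\]
The sum is locally finite off $J$, and $B\circ f=B$ on $\{0<G<\tau_0\}$. Write $H=\cL G/G$ and $\eta=\partial G/G$. If $H(\xi)=0$, $\eta(\xi)=0$ and $\xi\ne0$, then
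\[
\cL B(\xi)=\sum_i\chi(2^iG)\,|Df^i\xi|^2>0 .
\]
Here the term $i=0$ is positive if $G\ge\tau_1/2$, and otherwise a term with $2^iG\in[\tau_1/2,\tau_1]$ is. By compactness,
\begin{equation}\label{eq:finsler}
\cL B+C(H+|\eta|^2)\ge c|\xi|^2\qquad\text{on }\mathbb B\cap\{G\ge\tau_0/2\}.
\end{equation}
For $\psi=G^\alpha e^{\gamma B}$ one computes
\[
\cL\psi/\psi=\alpha H+\alpha(\alpha-1)|\eta|^2+\gamma\cL B+2\alpha\gamma\operatorname{Re}(\eta\,\overline{\partial B})+\gamma^2|\partial B|^2 .
\]
Define $w_J$ by $\alpha=\frac12$ and a small $\gamma<0$. Define $\phi_J$ by $\alpha=1+\kappa$ and $0<\gamma\ll\kappa<1$, and let $\Lambda=2^{1+\kappa}$. On the set in \eqref{eq:finsler} we get, for $\xi\neq0$,
\[
\cL w_J/w_J\le H-c_1|\xi|^2,\qquad \tfrac12H<\cL\phi_J/\phi_J\le2H+C\kappa|\xi|^2,
\]
with $c_1>0$ and $C$ independent of $\kappa$. For small $\kappa$, \eqref{eq:barrier} follows with $\lambda=2w_J/\phi_J$ and $\xi$ a null vector of $H$. Self-similarity extends it, and the strict plurisubharmonicity, to $\mathbb B\setminus J$.
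\end{proof}

We extend $\phi_J$ and $w_J$ continuously by zero to $J$, and fix $\tau_2<\tau_0/2$ with $\max_{G=\tau_2}w_J<\min_{G=\tau_0}w_J$. For small $0<\delta<a$, we also fix
\[
\phi_0=\rmax\delta\big(|\zeta|^2-1,\ a\phi_J-\tfrac78\big),\qquad
\phi_*=\rmax\delta\big(\phi_J,\ a(1+|\zeta|^2)\big).
\]
The function $\phi_0$ is smooth and strictly psh on $\mathbb B\setminus J$. It equals $|\zeta|^2-1$ for $|\zeta|\ge\frac12$, and $a\phi_J-\frac78$ for $|\zeta|\le\frac14$. The function $\phi_*$ is smooth and strictly psh on all of $\mathbb B$, and equals $\phi_J$ where $G\ge\tau_0/2$. All these objects depend only on $d$.

\subsection{Proof of Proposition~\ref{prop:adapted}}
We choose parameters in the order $c,k,\delta,b,\ell$.

\emph{Step 1: cells.} Cover $\Omega$ by finitely many cubes of a fine grid, all inside $U$, and shrink each slightly. This gives disjoint closed cubes $K\subset U$ with $\min_KV_K\le\eps$ on $\Omega$. Take bounded, conjugation-invariant complex neighborhoods $W_K$ with disjoint closures.

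Real compact sets are polynomially convex. Hence there is a K\"ahler weight $\Psi_0$ on $X$ that is negative on the cubes and positive on $\CC^d\setminus\bigcup W_K$. To obtain it, take $\frac1{2e}\log\sum|P_i|^2$ for suitable polynomials of degree $e$ with no common zero in $X$, and mix in a little of the Fubini--Study weight.

In affine coordinates in which $K=Q$, put $\zeta_K=2(T_k(z_1),\dots,T_k(z_d))$. The critical values of $T_k$ are $\pm1$. So $\{|\zeta_K|<2\}$ has $k^d$ components, and $\zeta=\zeta_K$ is a real coordinate on each, onto the ball of radius $2$. The corresponding copies of $\mathbb B$ are called \emph{cells}, and $Z$ is the union of the cells of all the cubes. The cells of $K$ tend to $K$ as $k\to\infty$, and their real points lie in $K$. The extremal function of their union is
\[
v_K=\tfrac1k\log^+|\zeta_K|\le V_K+\tfrac1k\log(2\sqrt d).
\]

Choose $c\in(0,1)$, independent of $k$, so that $\frac ck\log\frac{1+|\zeta_K|^2}2<\Psi_0$ near $\partial W_K$. The left side is psh, and strictly so where $|\zeta_K|<2$. Make it strictly psh on $\overline W_K$ by adding a tiny multiple of $\chi(|\zeta_K|)|z|^2$, where $\chi$ rises from $0$ to $1$ on $[\frac54,\frac32]$. Then take its regularized maximum with $\Psi_0$. For large $k$ this gives a K\"ahler weight $\Psi\ge0$ on $X_0=X\setminus\operatorname{int}Z$ that equals $\frac ck\log\frac{1+|\zeta|^2}2$ near $\partial Z$.

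\emph{Step 2: outside the cells.} We use \cite[Theorem 1.1]{GL}: on a compact Hermitian manifold with smooth boundary, the Dirichlet problem for the complex Monge--Amp\`ere equation with smooth positive right side has a solution with positive form, smooth up to the boundary, provided it has such a subsolution. For $0<\sigma<1$, the subsolution $\Psi$ thus yields a K\"ahler weight $\rho$ on $X_0$ with
\[
\det\cL\rho=\sigma^d\det\cL\Psi,\qquad\rho=0\ \text{ on }\partial Z.
\]
By the maximum principle $\rho\ge\Psi$, and $\rho$ is unique, hence invariant under conjugation. Extended by zero to $Z$, it is psh on $\CC^d$, so $\rho\le v_K$ for every $K$. In particular, $\rho-\Psi$ is bounded on $X_0$ independently of $\sigma$.

Choose $\theta\in(0,1]$ so that $\theta(\rho-\Psi)\le\eps$ for all $\sigma$. Put
\[
\sigma=\theta/(2M+2),\qquad w_1=\rho+\theta(\rho-\Psi).
\]
Then $\rho\le w_1\le\min(2\rho,\rho+\eps)$ and $\cL w_1\le2\cL\rho-\theta\cL\Psi$. At each point, some $\xi\ne0$ has $\cL\Psi(\xi)\ge\cL\rho(\xi)/\sigma$. So $w_1$ is a barrier for $\rho$ on $X_0$, with $\lambda=2$.

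\emph{Step 3: across the boundary of a cell.} The constants $C_i$ in this step do not depend on $k$, $\sigma$ or $\delta$. On $|\zeta|=1$ the function $k\rho$ vanishes, and its radial derivative lies in $[c,1]$, because $\Psi\le\rho\le v_K$. Let $h_1$ be a smooth strictly psh extension of $k\rho|_{X_0}$ slightly into the cell, and let $h_2=\frac c4(|\zeta|^2-1)$. In a thin shell about the sphere, $h_1$, $h_2$ and $h_1-h_2$ have radial derivatives at least $c/4$ and gradients at most $2$.

For very small $\delta$, let $h=\rmax\delta(h_1,h_2)$ in the shell, continued by $h_2$ inside and by $h_1$ outside. With $s=10\delta/c$, we have $h=h_1$ where $h\ge s$, and $h=h_2$ where $h\le-s$. The layer $\{|h|\le3s\}$ lies in the shell, and $\cL h\le C_0|\xi|^2/\delta$ there. Define
\[
\Phi_\infty=\tfrac c{4k}\phi_0\ \text{ on }\{h\le-s\},\qquad
\Phi_\infty=h/k\ \text{ on }\{|h|\le3s\},\qquad
\Phi_\infty=\rho\ \text{ elsewhere}.
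\]
These definitions agree on overlaps, and $\Phi_\infty$ is K\"ahler off the copies of $J$ in the cells.

Let $w_2=\psi(h)/k$, where $\psi'>0$ and $\psi''=-q\psi'$. Then
\[
k\cL w_2=\psi'(h)\big(\cL h-q(h)|\partial h|^2\big).
\]
Testing on the radial vector shows that $w_2$ is a barrier for $\Phi_\infty$ in the layer if $q\ge C_1/\delta$ there. It is a barrier on $\{h\le-s,\ G\ge\tau_2\}$ if $q\ge C_1$, since there $h$ and $k\Phi_\infty$ are fixed functions and $\zeta$ stays away from $0$.

The layer corresponds to an interval of length $60\delta/c$. So a smooth $q>0$ on $[-1,3s]$ can meet both requirements with $\int q\le C_2$. Normalize by $\psi(s)=0$ and $\psi'(3s)=5$. Then $5\le\psi'\le5e^{C_2}$, and $|w_2|\le C_3/k$. Moreover $w_2=0<w_1$ on $\{h=s\}$, while $kw_2\ge5s>kw_1$ on $\{h=2s\}$.

By the choice of $\tau_2$, there are $C_4,C_5>0$ such that $w_3=(C_4w_J-C_5)/k$ is below $-C_3/k$ on $\{G=\tau_2\}$ and above $C_3/k$ on $\{G=\tau_0\}$. It is a barrier for $\Phi_\infty$ on $\{0<G\le\tau_0\}$. We obtain a continuous weight $w$ on $X$ by setting, at each cell,
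\[
w-\frac{C_5}k=\begin{cases}
w_3,& G\le\tau_2,\\
\min(w_3,w_2),&\tau_2\le G\le\tau_0,\\
w_2,& G\ge\tau_0,\ h\le s,\\
\min(w_2,w_1),& s\le h\le2s,\\
w_1,&\text{elsewhere}.
\end{cases}
\]
Off the copies of $J$, it is locally a minimum of barriers. Near them it equals $C_4w_J/k$. Now fix $k$ so large that
\begin{equation}\label{eq:close}
|\Phi_\infty-\rho|\le\eps,\qquad|w-\rho|\le2\eps,\qquad\rho\le2\eps\ \text{ on }\Omega.
\end{equation}

\emph{Step 4: truncation.} For a large integer $\ell$, let $Y$ be the union over all cells of the sets $\{G<2^{-\ell}\tau_0\}$. On $Y$, replace $\phi_J=\Lambda^{-\ell}\phi_J\circ f^\ell$ by $\Lambda^{-\ell}\phi_*\circ f^\ell$ in the definition of $\Phi_\infty$. The result is a K\"ahler weight $\Phi$ on $X$ with $|\Phi-\rho|\le2\eps$. Put $m=\lceil b\Lambda^\ell\rceil$.

Outside the sets $\{G<\tau_2\}$, the weights $\Phi$ and $w$ do not depend on $\ell$. At a point $p$ with $G(p)<\tau_2$, let $i\le\ell$ be maximal with $2^iG(p)<\tau_0$. By Lemma~\ref{lem:model}(2), $f^i$ is a coordinate near $p$, onto a ball of fixed radius. Up to an additive constant, $m\Phi$ is in this coordinate a multiple of $\phi_J$ if $i<\ell$, and of $\phi_*$ if $i=\ell$. The factor is a fixed constant times $m\Lambda^{-i}\ge b$. If $i<\ell$, then $f^i(p)$ lies in the compact set $\{\tau_0/2\le G\le\tau_0\}$, and $w$ is bounded above by a positive multiple of $w_J$, with equality at $p$.

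We now apply Taylor's formula to these finitely many fixed functions, on compact sets. It shows that we can fix $b$ so that, for all large $\ell$, the pair $(\Phi,m)$ is $r_0$-flat and the following holds. In the chart at any $p\notin Y$ there are $\kappa>0$, a linear form $\lambda$ of norm one and a pluriharmonic function $\pi$ with
\begin{equation}\label{eq:taylor}
\kappa w(p)=\pi(p),\qquad \kappa w\le\pi+|z|^2-M|\lambda(z)|^2+\tfrac12\quad\text{for }|z|\le1.
\end{equation}
Here $\kappa$ normalizes the least eigenvalue of the Levi form of the barrier active at $p$ to be $-M$; by \eqref{eq:barrier}, the other eigenvalues are then at most $1$. Near infinity, weights are read in a local trivialization.

Part (i) follows from \eqref{eq:close}, because $Df$ and its inverse are bounded on $\{G\le\tau_0\}$ and $\ell=O(\log m)$. The same coordinates give two further facts, uniformly in $\ell$. First, by lifting paths through $f^\ell$, each point of $Y$ is at bounded distance from a copy of $J$. Second, $\log G$ has bounded gradient on $\{G\le\tau_0\}\setminus Y$. So points at bounded distance from $Y$ lie in the cells and satisfy $G=O(2^{-\ell})$ and $0\le w=O(2^{-\ell/2})$.

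\emph{Step 5: the Green function.} Take $\cC$ from Proposition~\ref{prop:curve}. As centers of the discs, take a maximal $1$-separated set among the real points of $\cC$ within distance $A$ of the copies of $J$. Then (ii) holds for large $\ell$, since $\rho=0$ on $Z$. By (b) and (c), every point of $\cC\cap Y$ is joined to a center by a path in $\cC$ of bounded length.

The maximum principle gives $u\ge\rho$ on $\cC$. Let $\gamma=\max_\cC(u-w)$, attained at $p$. Suppose that $p\notin Y$. By \eqref{eq:taylor}, the mean of $\kappa w$ over the boundary of the disc in (d) is at most $\kappa w(p)+1-2+\frac12$. The mean of $u$ is at least $u(p)$. This contradicts maximality, so $p\in Y$, and $u(p)\ge\gamma$.

On the unit neighborhood in $\cC$ of the path from $p$ to a center, we have $u\le\gamma+O(2^{-\ell/2})$. By bounded geometry and Harnack's inequality, the arc at that center has harmonic measure at least $\theta_0$ at $p$ in this neighborhood, where $\theta_0>0$ does not depend on $\ell$. If $\gamma>0$, it follows that
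\[
\gamma\le u(p)\le(1-\theta_0)\big(\gamma+O(2^{-\ell/2})\big).
\]
Hence $\gamma\le\eps$ for large $\ell$. Thus $\rho\le u\le\rho+3\eps$, which gives (iii). \qed

\section{The last polynomial}\label{sec:last}

Take the data of Proposition~\ref{prop:adapted} with $m$ large, and put $N=e^{\eps m}$. \emph{In this section, the constants in $N^{O(1)}$ and $O(\eps)$ depend only on $d$.} Those in $m^{O(1)}$ may depend on anything but $m$, so that $m^{O(1)}=N^{o(1)}$. Let $n$ be a multiple of $2m$ with $N^{e_0}\le n\le2N^{e_0}$, where $e_0=e_0(d)$ is sufficiently large. It matters that $\log n$ is only $O(\eps m)$: this will keep the solutions real on a sufficiently thick family of curves $\{F=\text{const}\}$.

\subsection{A section with only real zeros}
Totally real divisors of large degree on a fixed curve were constructed by Scheiderer \cite{Sche} and, with control of the potential, by Rumely \cite{Rum}. We need a version that is uniform in the curve.

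\begin{lem}\label{lem:abel}
There is a real section $s$ of $\mathcal O(n)|_\cC$ whose $nm^{d-1}$ zeros $y_j$ are simple and real, lie in the parts $|t|\le2$ of the discs, and are $n^{-3}$-separated in the coordinate $t$. Moreover, $\frac1n\log|s|_\Phi\le6\eps$ on $\cC$, and $\frac1n\log|s|_\Phi\ge-6\eps$ outside the discs $|t-y_j|<n^{-4}$.
\end{lem}

\begin{proof}
In this proof the exponents in $N^{O(1)}$ do not depend on $e_0$. The area, diameter and genus of $\cC$, and the number of discs, are $m^{O(1)}$.

\emph{Initial points.} Let $\mu$ be the Riesz measure of $u$. It is carried by $I$ and has mass $m^{d-1}$. On each disc $0\le u\le1$, so $u\le Cg(t)$, and $\mu$ is at most a constant times the arcsine measure. Let $\mu'=(1-1/N)\mu+\mu_0/N$, where $\mu_0$ is the multiple of $dt$ on $I$ with mass $m^{d-1}$. Then $\mu'\ge N^{-2}dt$, and an interval of length $\delta$ has $\mu'$-measure at most $m^{O(1)}\sqrt\delta$.

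Assign to each arc an even integer within $2$ of $n$ times its $\mu'$-measure, so that these integers sum to $nm^{d-1}$. Divide the arc into that many intervals of equal $\mu'$-measure, and let the $x_j$ be the left endpoints, listed arc by arc. They are $2n^{-3}$-separated. With $\|\psi\|_{\rm Lip}$ the supremum norm plus the Lipschitz constant,
\begin{equation}\label{eq:quad}
\Big|\frac1n\sum_j\psi(x_j)-\int\psi\,d\mu'\Big|\le\frac{m^{O(1)}}n\|\psi\|_{\rm Lip}.
\end{equation}

\emph{The arcs control holomorphic forms.} Let $\mathcal H$ be the space of real holomorphic $1$-forms on $\cC$, with the $L^2$ norm. On the discs write $\alpha=\alpha(t)\,dt$. By adjunction,
\[
\alpha\wedge dF_1\wedge\dots\wedge dF_{d-1}=P\,dz_1\wedge\dots\wedge dz_d
\]
along $\cC$, for a section $P$ of $\mathcal O(e)|_\cC$ with $e=(d-1)m-d-1$. By (a) and (i), $|\alpha|$ and $|P|_\Phi$ agree up to a factor $m^{O(1)}$. The function $\log|P|-eu$ is subharmonic on $\cC\setminus I$, so it attains its maximum on $I$. Therefore (iii) gives $\|\alpha\|\le N^{O(1)}\max_I|\alpha|$.

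Since $|\alpha(t)|+|\alpha'(t)|\le C\|\alpha\|$ for $|t|\le3$, we have $|\alpha|\ge N^{-O(1)}\|\alpha\|$ on an interval of length $N^{-O(1)}$ in $I$. For large $e_0$, \eqref{eq:quad} then yields
\begin{equation}\label{eq:gram}
\frac1n\sum_j\alpha(x_j)^2\ge N^{-O(1)}\|\alpha\|^2 .
\end{equation}

\emph{Abel's theorem.} Let $\mathfrak h$ be the divisor at infinity on $\cC$. Choose a chain $\gamma$ with boundary $\sum_jx_{2j-1}-\frac n2\mathfrak h$. The chain $\gamma+\bar\gamma+\sum_j[x_{2j-1},x_{2j}]$ has boundary $\sum_jx_j-n\mathfrak h$, and integration over it is a real functional $\lambda\in\mathcal H^*$.

The homology of $\cC$ is generated by loops $\gamma_i$ of length $m^{O(1)}$. The cycles $\gamma_i+\bar\gamma_i$ span $\mathcal H^*$, because a holomorphic form with purely imaginary periods vanishes. Choose a basis among them and add a suitable integer combination to the chain. We may then assume $\|\lambda\|\le m^{O(1)}$.

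For small $\alpha\in\mathcal H$, define $\mathcal A(\alpha)\in\mathcal H^*$ by
\[
\mathcal A(\alpha)(\omega)=\frac1n\sum_j\int_{x_j}^{x_j+\alpha(x_j)}\omega .
\]
By \eqref{eq:gram}, $D\mathcal A(0)$ has an inverse of norm $N^{O(1)}$. The second derivative of $\mathcal A$ is $m^{O(1)}$ on a fixed ball. For large $e_0$, the inverse function theorem gives $\alpha$ with $\mathcal A(\alpha)=-\lambda/n$ and $\|\alpha\|\le N^{O(1)}/n\le N^{-2}$.

The points $y_j=x_j+\alpha(x_j)$ are real, and they are $n^{-3}$-separated because $|\alpha'|\le\frac12$. Real forms span all holomorphic forms over $\CC$. So, by Abel's theorem, $\sum y_j$ is the divisor of a section $s$ of $\mathcal O(n)|_\cC$. This divisor is invariant under conjugation, so we can take $s$ real.

\emph{The size of $s$.} Let $\nu=\frac1n\sum\delta_{y_j}$. For $y$ in the part $|t|\le2$ of a disc, let
\[
\mathcal G(\cdot,y)=\chi\log|t-y|+\mathcal E(\cdot,y)
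\]
have Riesz measure $\delta_y$ minus normalized area. Here $\chi$ is a cutoff in that disc, equal to $1$ on $|t|\le3$, and $\mathcal E(\cdot,y)$ has mean zero. Both $\mathcal E$ and $\partial_y\mathcal E$ have bounded Laplacians. A connected surface with bounded geometry and area $m^{O(1)}$ has Poincar\'e constant $m^{O(1)}$, by chaining discs. With interior estimates this gives $|\mathcal E|+|\partial_y\mathcal E|\le m^{O(1)}$. After multiplying $s$ by a positive constant,
\[
\tfrac1n\log|s|-u=\int\mathcal G(\cdot,y)\,d(\nu-\mu)(y).
\]

Replace $|t-y|$ by $\max(|t-y|,N^{-1/2})$ in $\mathcal G$. The new kernel has Lipschitz norm $m^{O(1)}N^{1/2}$ in $y$. By \eqref{eq:quad}, $\nu-\mu$ has norm $m^{O(1)}/N$ on Lipschitz functions, so the new integral is $o(1)$. The replacement changes the $\mu$-integral by at most $m^{O(1)}N^{-1/4}$. It can only increase the $\nu$-integral. Outside the discs $|t-y_j|<n^{-4}$, it increases it by at most $m^{O(1)}N^{-1/4}\log n=o(1)$. The lemma now follows from (iii).
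\end{proof}

From now on $e_0$ is fixed, so $n=N^{O(1)}$.

\subsection{Extension from the curve}

\begin{lem}\label{lem:extend}
The section $s$ is the restriction of a polynomial $S\in\Pi^d_n$ with $|S|\le e^{n(\Phi+O(\eps))}$ on $\CC^d$. Moreover, if $x\in\cC$ lies on a circle $|t-y_j|=2n^{-4}$, then $|S|\le N^{O(1)}|s(x)|$ on a ball of radius $N^{-O(1)}$ about $x$.
\end{lem}

\begin{proof}
Near each $y_j$, replace the term $\log|t-y_j|$ in $\log|s|$ by $\rmax1(\log|t-y_j|,-4\log n-1)$. This turns $\frac1n\log|s|_\Phi$ into a smooth majorant $v$, which equals it outside the discs $|t-y_j|<n^{-4}$. On $\cC$ we have $|v|=O(\eps)$, $\cL v\ge-\cL\Phi$ and $\|v\|_{C^3}\le N^{O(1)}$. Using local retractions and a partition of unity, extend $v$ to a conjugation-invariant function on $X$ that satisfies the same $C^0$ and $C^3$ bounds.

At points of $\cC$, the Levi form of $|F|^2_\Phi$ is $|\nabla F\,\xi|^2$, which by (a) controls the normal directions. So for a suitable $B=N^{O(1)}$, the function $\varphi_1=v+B|F|_\Phi^2$ satisfies $\cL\varphi_1\ge-(1+\frac1{2n})\cL\Phi$ at these points, in all directions. By the $C^3$ bounds,
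\begin{equation}\label{eq:phi}
\cL\varphi_1\ge-(1+\tfrac1n)\cL\Phi,\qquad|\varphi_1|=O(\eps)
\end{equation}
on a tube $\{|F|_\Phi\le\delta\}$ with $\delta=N^{-O(1)}$.

Put $\varphi_2=\frac1m\log|F|_\Phi+C\eps$, so that $\cL\varphi_2\ge-\cL\Phi$. Since $\frac1m\log\delta=O(\eps)$, we can choose $C=C(d)$ with $\varphi_2>\varphi_1+\eps$ on the boundary of the tube. Let $\varphi=\rmax\eps(\varphi_1,\varphi_2)$ in the tube and $\varphi=\varphi_2$ outside. Then $\varphi$ is smooth, satisfies \eqref{eq:phi} on all of $X$, has gradient $N^{O(1)}$, and equals $v$ on $\cC$.

We apply the Ohsawa--Takegoshi--Manivel theorem \cite[Theorem 4.1]{Dem} to the section $F/(3A)$ of $\mathcal O(m)^{d-1}$. In this setting it says the following. If $\psi$ is smooth and $\cL\psi+(n+d+1)\cL\Phi\ge dm\,\cL\Phi$, then every section $s$ of $K_X\otimes\mathcal O(n+d+1)=\mathcal O(n)$ on $\cC$ extends to a section $S$ on $X$ with
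\[
\int_X|S|^2e^{-2\psi}\le C(d,A)\int_\cC\frac{|s|^2e^{-2\psi}}{|\nabla F_1\wedge\dots\wedge\nabla F_{d-1}|^2}.
\]
By (i), the norms here agree with $|\cdot|_\Phi$ up to a factor $m^{O(1)}$. By \eqref{eq:phi}, the function $\psi=(n-(d+1)m)\varphi$ is admissible, and $|\psi-n\varphi|=O(\eps m)$. Hence $\int_X|S|_\Phi^2e^{-2n\varphi}\le N^{O(1)}$. The mean value inequality on balls of radius $N^{-O(1)}$ gives
\[
|S|\le N^{O(1)}e^{n(\Phi+\varphi)} .
\]
The same holds for $\operatorname{Re}S$, so we may take $S$ real. The first bound follows because $\varphi=O(\eps)$. The second follows because $e^{n(\Phi+\varphi)}=|s|$ at $x$, and $n(\Phi+\varphi)$ has gradient $N^{O(1)}$ near $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By (a) and (ii), the polynomial map $F$ is bounded by $N^{O(1)}$ near the discs, and the differential of $(F,t)$ at $y_j$ has an inverse of norm $N^{O(1)}$. So $(F,t-y_j)$ is a real system of holomorphic coordinates near $y_j$, onto a polydisc of radius $N^{-e_1}$. Its inverse has Lipschitz constant $N^{O(1)}$. The exponent $e_1$ does not depend on $e_0$, so we may assume $e_0>e_1$.

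In these coordinates, Lemma~\ref{lem:extend} and Cauchy's estimate give $e_2=e_2(d)$ such that
\[
|S(\xi,t)-s(t)|<\tfrac12|s(t)|\qquad\text{for }\ \max_i|\xi_i|\le N^{-e_2},\quad|t-y_j|=2n^{-4}.
\]
On these circles $|s|\ge e^{-8\eps n}$, by Lemma~\ref{lem:abel} and (ii). Let $\xi\in\RR^{d-1}$ and $\eta\in\RR$ satisfy $\max|\xi_i|\le N^{-e_2}$ and $|\eta|\le e^{-9\eps n}$. By Rouch\'e's theorem, the system
\begin{equation}\label{eq:system}
F=\xi,\qquad S=\eta
\end{equation}
has exactly one solution in the coordinate neighborhood of $y_j$ with $|t-y_j|<2n^{-4}$. Being unique, this solution is real, and by (ii) it lies in $U$. Different $j$ give different solutions, so we have found $nm^{d-1}$ of them.

The section $s$ has no zero at infinity. Hence $\widehat F_1,\dots,\widehat F_{d-1},\widehat S$ have no common zero except $0$. By B\'ezout's theorem, \eqref{eq:system} has no other solution in $\CC^d$. Define
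\[
R_i=T_{n/m}(N^{e_2}F_i)\quad(1\le i<d),\qquad R_d=e^{9\eps n}S .
\]
This map is real and regular of degree $n$. Since $T_{n/m}^{-1}([-1,1])=[-1,1]$, the set $E=R^{-1}(Q)$ consists of the solutions of the systems \eqref{eq:system}. So $E\subset U$.

On $\Omega$ we have $\Phi\le4\eps$, hence $|F|\le AN^4$ and $|S|\le e^{O(\eps)n}$. By \eqref{eq:VE} and $g\circ T_k=kg$,
\[
V_E=\max\Big(\frac1m\max_{i<d}g(N^{e_2}F_i),\ \frac1ng(e^{9\eps n}S)\Big)=O(\eps)\qquad\text{on }\Omega .
\]
The implied constant depends only on $d$, and $\eps$ was arbitrary. \qed

\section{Conclusion and discussion}\label{sec:conclusion}

On a diagonally-determined set, the least Chebyshev problem reduces to a segment. Theorems~\ref{thm:main} and~\ref{thm:exact} show that a nonlinear version of this reduction holds on a dense family of compact sets, and in all directions at once. The approximation preserves the exponential rate $\capa(\Omega,\bv)$ in the limit. It does not determine the finer ratios $L_n(\Omega,\bv)/\capa(\Omega,\bv)^n$ on $\Omega$ itself.

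Our proof gives no useful bound on the degree of $R$. The integer $m$ depends on higher derivatives of the solution $\rho$ of a nearly degenerate Monge--Amp\`ere equation, and $n$ is exponential in $\eps m$. It would be interesting to know whether, for a convex body $\Omega$ and its $\eps$-neighborhood, a degree polynomial in $1/\eps$ suffices.

Finally, Example~\ref{ex:disk} shows that approximation by cubically-determined sets that contain $\Omega$ is restrictive when $d=2$. It is possible for parallelepipeds and for products of subsets of the line. We do not know a characterization of the sets that admit it.

\begin{thebibliography}{99}

\bibitem{Aur} D. Auroux, Asymptotically holomorphic families of symplectic submanifolds, \emph{Geom. Funct. Anal.} \textbf{7} (1997), 971--995.

\bibitem{BT} E. Bedford and B. A. Taylor, The complex equilibrium measure of a symmetric convex set in $\RR^n$, \emph{Trans. Amer. Math. Soc.} \textbf{294} (1986), 705--717.

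\bibitem{Bis} E. Bishop, Mappings of partially analytic spaces, \emph{Amer. J. Math.} \textbf{83} (1961), 209--242.

\bibitem{BLL} T. Bloom, N. Levenberg and Yu. Lyubarskii, A Hilbert lemniscate theorem in $\CC^2$, \emph{Ann. Inst. Fourier} \textbf{58} (2008), 2191--2220.

\bibitem{Bog} A. B. Bogatyrev, Effective computation of Chebyshev polynomials for several intervals, \emph{Sb. Math.} \textbf{190} (1999), 1571--1605.

\bibitem{Bott} R. Bott, On a theorem of Lefschetz, \emph{Michigan Math. J.} \textbf{6} (1959), 211--216.

\bibitem{Dem} J.-P. Demailly, On the Ohsawa--Takegoshi--Manivel $L^2$ extension theorem, in \emph{Complex Analysis and Geometry}, Progr. Math. 188, Birkh\"auser, 2000, 47--82.

\bibitem{Don} S. K. Donaldson, Symplectic submanifolds and almost-complex geometry, \emph{J. Differential Geom.} \textbf{44} (1996), 666--705.

\bibitem{DFJ} M. Dressler, S. Foucart, M. Joldes, E. de Klerk, J. B. Lasserre and Y. Xu, Least multivariate Chebyshev polynomials on diagonally-determined sets, arXiv:2405.19219.

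\bibitem{DFJ2} M. Dressler, S. Foucart, M. Joldes, E. de Klerk, J. B. Lasserre and Y. Xu, Optimization-aided construction of multivariate Chebyshev polynomials, arXiv:2405.10438.

\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz, Problems and results on $3$-chromatic hypergraphs and some related questions, in \emph{Infinite and Finite Sets II}, North-Holland, 1975, 609--627.

\bibitem{Gay} D. Gayet, Hypersurfaces symplectiques r\'eelles et pinceaux de Lefschetz r\'eels, \emph{J. Symplectic Geom.} \textbf{6} (2008), 247--266.

\bibitem{GL} B. Guan and Q. Li, Complex Monge--Amp\`ere equations and totally real submanifolds, \emph{Adv. Math.} \textbf{225} (2010), 1185--1223.

\bibitem{Kli} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.

\bibitem{Moh} J.-P. Mohsen, Construction of negatively curved complete intersections, arXiv:1805.10411.

\bibitem{Niv} S. Nivoche, Convexit\'e polynomiale, polyh\`edres polynomiaux sp\'eciaux et applications, \emph{C. R. Math. Acad. Sci. Paris} \textbf{342} (2006), 825--830.

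\bibitem{Peh} F. Peherstorfer, Deformation of minimal polynomials and approximation of several intervals by an inverse polynomial mapping, \emph{J. Approx. Theory} \textbf{111} (2001), 180--195.

\bibitem{RS} T. J. Rivlin and H. S. Shapiro, A unified approach to certain problems of approximation and minimization, \emph{J. Soc. Indust. Appl. Math.} \textbf{9} (1961), 670--699.

\bibitem{Rob} R. M. Robinson, Conjugate algebraic integers in real point sets, \emph{Math. Z.} \textbf{84} (1964), 415--427.

\bibitem{Rum} R. Rumely, \emph{Capacity Theory with Local Rationality}, Math. Surveys Monogr. 193, Amer. Math. Soc., 2013.

\bibitem{Sche} C. Scheiderer, Sums of squares of regular functions on real algebraic varieties, \emph{Trans. Amer. Math. Soc.} \textbf{352} (2000), 1039--1069.

\bibitem{Schi} K. Schiefermayr, A lower bound for the minimum deviation of the Chebyshev polynomial on a compact real set, \emph{East J. Approx.} \textbf{14} (2008), 223--233.

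\bibitem{Tot} V. Totik, Polynomial inverse images and polynomial inequalities, \emph{Acta Math.} \textbf{187} (2001), 139--160.

\end{thebibliography}

\end{document}
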